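\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\po}{\mathrm{po}}

\begin{document}

\title{\bf Equivalence of regression curves without a model:\\ an exact test and the optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many observations are needed to establish the equivalence of two regression curves $m_1,m_2$ when no parametric model is available. The hypotheses are $H_0:\int(m_1-m_2)^2\ge\eps$ and $H_1:\int(m_1-m_2)^2<\eps$, and the experimenter may randomize the dose levels, replicate them and choose them sequentially. For responses in $[0,1]$ we construct a test which keeps its level in finite samples for all measurable curves and all error distributions. Its design stays at a random dose until the $t$-statistic at that dose has fallen to about one. We prove that, as $\eps\to0$, this procedure is maximin among all sequential designs and tests against alternatives at a fixed fraction of the threshold, and that its limiting power is that of a Poisson experiment. In particular, level $\alpha$ and power $1-\beta$ at coinciding curves with error variance at most $\sigma^2$ require
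\[
(1+o(1))\,4\sigma^2\sqrt{\frac{2}{\pi e}}\;\log\Big(\frac{1-\beta}{\alpha}\Big)\,\frac{\log(1/\eps)}{\eps}
\]
observations. The same formula holds for normal errors with known variance and a bounded difference of the curves. In that case, H\"older smoothness $s$ of the difference in $r$ covariates reduces the sample size only by the factor $r/(2s+r)$. For bounded responses we also find the order of the sample size for all other $L^q$-distances.
\end{abstract}

\section{Introduction}\label{sec1}

Two dose response curves are called equivalent if their distance is smaller than a threshold $\eps$ below which differences are regarded as irrelevant. A demonstration of equivalence is needed, for example, before data from two populations are pooled or results are transferred to a new region. Since a false claim of equivalence is the error to be controlled, the null hypothesis states that the distance is at least $\eps$.

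\cite{dette2018} developed asymptotic and bootstrap tests of this hypothesis for the squared $L^2$-distance and for the maximal deviation, and \cite{bastian2023} treated the $L^1$-distance. These procedures fit a parametric model to observations at a few fixed doses, and their validity depends on the model being correct. \cite{hagemann2024} reduce this dependence by averaging over several candidate models. With fixed doses it cannot be removed, because two curves may agree at all doses in the study and differ everywhere else.

The usual alternative to a parametric model is a smoothness assumption [see \cite{munk1998} for asymptotic tests based on the $L^2$-distance]. This appears to be expensive. In the white noise model, which corresponds to evenly spread doses, a difference with H\"older smoothness $s$ in $r$ covariates and squared $L^2$-norm $\eps$ can be distinguished from zero only with a sample size of order $\eps^{-1-r/(4s)}$ [see \cite{ingster2003}]. In a regular parametric model the order is $\eps^{-1}$.

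In this paper we determine what the model is worth when the design is chosen as well as possible. For bounded responses and arbitrary measurable curves, the minimal sample size is asymptotic to an explicit multiple of $\eps^{-1}\log(1/\eps)$. It is attained by a simple test whose level is guaranteed in finite samples. For normal errors we obtain the exact constant for every degree of smoothness. The order turns out not to depend on the smoothness or on the number of covariates. The lower bounds cover all sequential designs and all tests.

Several related ideas are known. \cite{kiefer1958} observed that randomizing a design can increase the power of a test, and \cite{leebarber2021} showed that repeated covariate values make distribution-free inference on a regression function possible. The multiscale allocation of replicates is used in property testing, where it goes back to Levin [see \cite{goldreich2014,berman2014}], and in nested simulation [see \cite{giles2015}]. Such schemes give the order $\eps^{-1}$ up to powers of $\log(1/\eps)$. The closest sequential results concern an infinite supply of coins or arms. \cite{jamieson2016} search for a rare biased coin, at the price of logarithmic factors if its bias and frequency are unknown. \cite{leevaliant2021} find the order of the sample size for estimating the fraction of biased coins when a gap is known, and \cite{wang2022} obtain rates for means, quantiles and trimmed means of the arms. To the best of our knowledge, no sharp constant was known for the problem considered here. Our stopping probabilities come from the reverse-time martingale construction of Bernoulli factories [see \cite{nacu2005,latus2011}], which we apply to a $U$-statistic.

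In Section \ref{sec2} we describe the testing problem and the admissible designs. Section \ref{sec3} contains the test for the $L^2$-distance and the main theorem on its optimality. We also show there that designs which are not sequential lose at least a further logarithmic factor. Other distances are considered in Section \ref{sec4}, and Section \ref{sec5} illustrates the finite sample bounds. All proofs are given in the appendix, Section \ref{sec6}.

\section{Equivalence of regression curves without a model}\label{sec2}

Let $\Xc=[0,1]^r$ be the covariate region, whose points we call doses. A patient from group $\ell\in\{1,2\}$ who is treated at dose $x$ gives a response from an unknown distribution $P_\ell(\cdot\,|x)$ with mean $m_\ell(x)$ and variance $\sigma_\ell^2(x)$. This distribution is assumed to be measurable in $x$. We write
\[
\Delta=m_1-m_2,\qquad d_2=\int_\Xc\Delta^2(x)\,dx,\qquad \bar v=\int_\Xc\{\sigma_1^2(x)+\sigma_2^2(x)\}\,dx
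\]
and consider the hypotheses
\begin{equation}\label{hyp}
H_0:d_2\ge\eps\qquad\text{versus}\qquad H_1:d_2<\eps .
\end{equation}

A \emph{procedure with $n$ patients} treats at most $n$ patients one after another and then decides whether to reject $H_0$. The group and dose of each patient, and the final decision, may depend on all earlier observations and on independent random numbers. Given the past, each response is drawn from the corresponding distribution $P_\ell(\cdot\,|x)$. We work under one of two assumptions.

\begin{assumption}[bounded responses]\label{assB}
All responses lie in $[0,1]$.
\end{assumption}

\begin{assumption}[normal responses]\label{assN}
All responses are normal with known variance $\sigma^2>0$, and $\|\Delta\|_{C^s}\le R$ for known constants $s\ge0$ and $R>0$.
\end{assumption}

For $s>0$, $\|\cdot\|_{C^s}$ is the usual H\"older norm. It controls the derivatives up to order $\lceil s\rceil-1$ and the H\"older constants with exponent $s+1-\lceil s\rceil$ of the highest ones. For $s=0$ it denotes the supremum norm, and no continuity is required. Under Assumption \ref{assB} we put $s=0$ and fix a planning value $\sigma\in(0,1/2]$.

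A procedure has level $\alpha\in(0,1)$ if its rejection probability is at most $\alpha$ for all distributions which satisfy $H_0$ and the assumption in force. Its power is evaluated on the set
\[
\mathcal A=\{d_2\le\delta\eps,\ \bar v\le2\sigma^2\},
\]
where $\delta\in[0,1)$ is fixed. The choice $\delta=0$ corresponds to coinciding curves. Note that under Assumption \ref{assB} the value $\sigma$ enters the power requirement but not the level. The maximin power and the minimal sample size are
\[
\pi_n(\eps)=\sup\,\inf_{\mathcal A}\Pb(H_0\text{ is rejected}),\qquad
n^*(\eps)=\min\{n:\pi_n(\eps)\ge1-\beta\},
\]
where the supremum is taken over all procedures with $n$ patients and level $\alpha$, and $0<\beta<1-\alpha$. In all limits $\eps\to0$, while $\alpha,\beta,\delta,\sigma,r,s$ and $R$ are fixed.

\section{Comparing curves by $L^2$-distances}\label{sec3}

Suppose that Assumption \ref{assB} holds. We treat patients in pairs, one from each group at the same dose $x$, and denote the differences of their responses by $D_1,D_2,\ldots\in[-1,1]$. If $\bar D_k$ and $S_k^2$ are the mean and the unbiased sample variance of the first $k\ge2$ differences, then
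\[
U_k=\frac1{k(k-1)}\sum_{i\ne j}D_iD_j=\bar D_k^2-\frac{S_k^2}{k}
\]
is an unbiased estimator of $\Delta^2(x)$. Put
\begin{equation}\label{gk}
g_0=g_1=1,\qquad g_k(D_1,\ldots,D_k)=\max\{U_k,0\}\quad(k\ge2),
\end{equation}
and let $\bar g_k$ be the average of $g_{k-1}$ over the $k$ samples obtained by deleting one of $D_1,\ldots,D_k$. For $k\ge3$ the statistic $U_k$ is the average of its leave-one-out versions. Convexity therefore gives $g_k\le\bar g_k$, and this inequality is obvious for $k\le2$.

\begin{algorithm}[model-free equivalence test]\label{alg}
Fix integers $M\ge1$ and $T\ge2$.
\begin{itemize}
\item[(1)] Draw a dose from the uniform distribution on $\Xc$.
\item[(2)] For $k=1,\ldots,T$, treat one pair at this dose and then retain the dose with probability $c_k=g_k/\bar g_k$, where $0/0=0$. Stop as soon as the dose is not retained. A dose which is retained $T$ times is called \emph{flagged}.
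\item[(3)] Carry out steps (1) and (2) independently $M$ times, and let $N$ be the number of flagged doses.
\item[(4)] Reject $H_0$ for small values of $N$, using the randomized one-sided test which has size $\alpha$ under the binomial distribution $\mathrm{Bin}(M,\eps)$.
\end{itemize}
\end{algorithm}

For $k\ge2$ we have $c_k=0$ if the $t$-statistic $\sqrt k\,\bar D_k/S_k$ is at most one in absolute value. For $k\ge3$ we have $c_k=1$ if all leave-one-out versions of this statistic exceed one in absolute value. Step (2) thus abandons a dose when its $t$-statistic has fallen to about one. Let $\varphi$ be the standard normal density and
\[
\kappa=2\varphi(1)=\sqrt{2/(\pi e)}=0.4839\ldots
\]

\begin{theorem}\label{thm1}
Under Assumption \ref{assB} the count $N$ has a $\mathrm{Bin}(M,p)$ distribution with
\begin{equation}\label{pT}
d_2\le p\le d_2+\bar v/T .
\end{equation}
In particular, Algorithm \ref{alg} has level $\alpha$ for every $\eps\in(0,1)$ and all $M$ and $T$. The number $\tau$ of pairs treated at one dose satisfies
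\begin{equation}\label{cost}
\E\tau\le2+Td_2+\min\{\bar v\log T,\ \kappa\bar v\log T+9\}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem1}
To obtain a procedure with $n$ patients, we stop without rejecting $H_0$ if the algorithm asks for more than $n$ patients. This can only decrease the Type I error rate. It also follows from \eqref{pT} that the Clopper--Pearson upper confidence bound for $p$ is a valid upper confidence bound for $d_2$.
\end{remark}

Algorithm \ref{alg} reduces the data to a single count. Our main result shows that asymptotically nothing is lost by doing so. Let $\po_\Lambda$ be the Poisson probability function with mean $\Lambda$, and let
\begin{equation}\label{Pi}
\Pi(\Lambda)=\min_{0\le c\le1/\alpha}\Big\{c\alpha+\sum_{k\ge0}\big(\po_{\delta\Lambda}(k)-c\,\po_\Lambda(k)\big)_+\Big\}.
\end{equation}
By the Neyman--Pearson lemma, this is the power of the best level-$\alpha$ test of the Poisson mean $\Lambda$ against the mean $\delta\Lambda$.

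\begin{theorem}\label{thm2}
Suppose that Assumption \ref{assB} or Assumption \ref{assN} holds, and put $\gamma=r/(2s+r)$. If $\eps\to0$ and
\begin{equation}\label{nseq}
n\sim4\sigma^2\kappa\gamma\Lambda\,\frac{\log(1/\eps)}{\eps}
\end{equation}
for some $\Lambda>0$, then $\pi_n(\eps)\to\Pi(\Lambda)$. Consequently,
\begin{equation}\label{nstar}
n^*(\eps)\sim4\sigma^2\sqrt{\frac2{\pi e}}\;\frac r{2s+r}\;\Lambda^*\,\frac{\log(1/\eps)}{\eps},
\end{equation}
where $\Lambda^*$ is the unique solution of $\Pi(\Lambda^*)=1-\beta$. For $\delta=0$ we have $\Lambda^*=\log\{(1-\beta)/\alpha\}$.

Under Assumption \ref{assB} the limit is attained by Algorithm \ref{alg} with suitable $M$ and $T$. Under Assumption \ref{assN} it is attained by the same algorithm applied to truncated averages of blocks of pairs.
\end{theorem}

\begin{remark}\label{rem2}
(a) The logarithm arises because the null hypothesis contains differences of height $\mu$ on a set of measure $\eps/\mu^2$, for many orders of magnitude of $\mu$. Each order of magnitude has to be excluded at a cost of order $1/\eps$. Smoothness only removes the heights above $\eps^{s/(2s+r)}$, which explains the factor $\gamma$.

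(b) For $\delta=0$ the roles of the hypotheses can be interchanged. Formula \eqref{nstar} then gives the exact minimax sample size for testing the equality of two curves against $L^2$-separated H\"older alternatives when the design can be chosen. The squared separation rate is $(\log n)/n$, compared with $n^{-4s/(4s+r)}$ in the white noise model. In contrast, sequential designs do not improve the rate for estimating a H\"older function in $L^2$ [see \cite{castro2005}].
\end{remark}

The next result shows that randomization and replication alone do not give the optimal order.

\begin{theorem}\label{thm3}
Under Assumption \ref{assB}, consider procedures which select the groups and doses of all $n$ patients, possibly at random, before any response is observed. If $\eps$ is sufficiently small, level $\alpha$ and power at least $1-\beta$ on $\mathcal A$ require
\[
n\ge\frac{(1-\alpha-\beta)\sigma^2}{8}\,\frac{\log^2(1/\eps)}{\eps}.
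\]
\end{theorem}

\section{Comparing curves by other distances}\label{sec4}

We now replace $d_2$ in \eqref{hyp} and in $\mathcal A$ by $d_q=\int_\Xc|\Delta(x)|^qdx$ with $1\le q<\infty$, and denote the minimal sample size by $n_q^*(\eps)$. Algorithm \ref{alg} remains applicable if \eqref{gk} is replaced by
\begin{equation}\label{gq}
g_0=1,\qquad g_k=|\bar D_k|^q\quad(k\ge1),
\end{equation}
since convexity again gives $g_k\le\bar g_k$.

\begin{theorem}\label{thm4}
Suppose that Assumption \ref{assB} holds.
\begin{itemize}
\item[(1)] Algorithm \ref{alg} with \eqref{gq} has level $\alpha$ for $H_0:d_q\ge\eps$. For $q\ne2$ and suitable $M$ and $T$ it attains the order of the minimal sample size, which is
\[
n_q^*(\eps)\asymp\begin{cases}\eps^{-2/q}&\text{if }1\le q<2,\\ \eps^{-1}&\text{if }2<q<\infty .\end{cases}
\]
\item[(2)] A procedure with $n<\infty$ patients and level $\alpha$ for $H_0:\sup_x|\Delta(x)|\ge\eps$, where $\eps\le1$, has power at most $\alpha$ at every alternative.
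\end{itemize}
\end{theorem}

The order $\eps^{-2/q}$ is needed even if $\Delta$ is known to be constant. Hence the absence of a model costs a constant factor for $q<2$, which includes the area between the curves. It costs a logarithm for $q=2$ and a power of $1/\eps$ for $q>2$. For the maximal deviation, assumptions on the curves are indispensable.

\section{Finite sample properties}\label{sec5}

The remainder in \eqref{nstar} may decrease slowly, so sample sizes should be planned with Theorem \ref{thm1}. As an illustration let $\alpha=0.05$, and suppose that the curves coincide and that the responses lie in $[0,1]$, so that $\bar v\le1/2$. If $(1-\eps)^M\le\alpha$, the test rejects whenever $N=0$. Its power is then at least $(1-1/(2T))^M$, and the expected number of patients is at most $2M(2+\frac12\log T)$.

Table \ref{tab1} evaluates these bounds, which hold for every common curve and every response distribution on $[0,1]$. The last column shows the usual normal approximation $(1.645+1.282)^2/\eps$ to the size of a two-arm equivalence trial with variance $1/4$, margin $\sqrt\eps$ and power $0.8$. Such a trial compares the groups at a single dose. In these examples the comparison of the whole curves needs, on average, at most about three to four times as many patients. It also needs many distinct doses, which limits the method to covariates that can be set freely.

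\begin{table}[h]
\centering
\begin{tabular}{|c|cc|cc|c|}
\hline
$\sqrt\eps$&$M$&$T$&power&expected patients&two-arm trial\\ \hline
0.20&74&170&$\ge0.80$&$\le677$&$\approx214$\\
0.10&299&700&$\ge0.80$&$\le3155$&$\approx857$\\
0.05&1197&2700&$\ge0.80$&$\le14246$&$\approx3427$\\ \hline
\end{tabular}
\caption{\it Guarantees from Theorem \ref{thm1} for Algorithm \ref{alg} at coinciding curves, without a cap on the number of patients.}\label{tab1}
\end{table}

\section{Appendix: Technical details}\label{sec6}

Throughout this section $L=\log(1/\eps)$, and $Z$ denotes a standard normal random variable.

\paragraph{Proof of Theorem \ref{thm1}:}
We only use that, given the dose $x$, the $D_i$ are independent and identically distributed in $[-1,1]$ with mean $\Delta(x)$ and a variance $v=v(x)$ whose integral is $\bar v$. We may suppose that $D_1,\ldots,D_T$ are generated in advance. Given these variables, the dose is retained $k$ times with probability $c_1\cdots c_k$.

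The average of $c_1\cdots c_k$ over all orderings of $D_1,\ldots,D_k$ equals $g_k$. This is clear for $k=0$. For the induction step, note that $c_k$ does not depend on the ordering. If the last element is fixed, the average of $c_1\cdots c_{k-1}$ over the orderings of the other elements is $g_{k-1}$ evaluated at those elements. Averaging over the last element gives $c_k\bar g_k=g_k$. By exchangeability, the probability $p_k$ that the dose is retained $k$ times is therefore
\begin{equation}\label{pk}
p_k=\E g_k .
\end{equation}
It follows that $N\sim\mathrm{Bin}(M,p_T)$ and $\E\tau=\sum_{k=0}^{T-1}p_k$.

For $k\ge2$ we have $\E U_k=d_2$, so that
\[
p_k=d_2+k^{-1}\E(S_k^2-k\bar D_k^2)_+ .
\]
The last expectation lies between $0$ and $\E S_k^2=\bar v$. This proves \eqref{pT} and the first bound in \eqref{cost}. The statement on the level follows because the rejection probability of the binomial test is non-increasing in $p$.

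For the second bound we condition on $x$ and use
\[
(S_k^2-k\bar D_k^2)_+\le(S_k^2-v)_++(v-k\bar D_k^2)_+ .
\]
We may assume that $v>0$. Since $S_k^2$ is a $U$-statistic of order two with a kernel in $[0,2]$, its variance is at most $2/k$. Hence the first term has mean at most $k^{-1/2}$.

The Wasserstein distance between $Z$ and the standardized sum of $k$ independent copies of a variable $D$ is at most $\E|D-\E D|^3/(v^{3/2}\sqrt k)$ [see \cite{goldstein2010}]. Here this is at most $2/\sqrt{vk}$. The second term is a $2v$-Lipschitz function of the standardized sum, and $v\le1$. Its mean is therefore at most
\[
\E\big(v-(\sqrt k\,\Delta(x)+\sqrt vZ)^2\big)_++4k^{-1/2}\le v\,\E(1-Z^2)_++4k^{-1/2}=\kappa v+4k^{-1/2}.
\]
The inequality holds because a centred interval has the largest normal probability among all intervals of its length. Thus $p_k\le d_2+\kappa\bar v/k+5k^{-3/2}$. Summing over $k$ and using $5\sum_{k\ge2}k^{-3/2}<9$ completes the proof. \hfill$\Box$

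\paragraph{Proof of Theorem \ref{thm2}, attainment of the limit:}
We begin with a statement about Algorithm \ref{alg} for general observations $D_i\in[-1,1]$ and a threshold $\eps'\to0$, and we write $L'=\log(1/\eps')$. Suppose that the integral of the squared conditional mean of $D_i$ is at least $\eps'$ under $H_0$ and at most $(\delta+o(1))\eps'$ on $\mathcal A$. Suppose also that on $\mathcal A$ the integral of the conditional variance is at most $v_0$, where $v_0\le1$ and $v_0L'\to\infty$. Fix $\Lambda_1\in(0,\Lambda)$ and take
\[
M=\lceil\Lambda_1/\eps'\rceil,\qquad T=\lceil v_0\sqrt{L'}/\eps'\rceil .
\]
Then $\log T\sim L'$. By the preceding proof the test has level $\alpha$, and uniformly on $\mathcal A$
\[
p_T\le(\delta+o(1))\eps',\qquad \E\tau\le(1+o(1))\kappa v_0L' .
\]
The Poisson approximation of the binomial distribution in total variation shows that the power is at least $\Pi(\Lambda_1)-o(1)$. The total number of observations $D_i$ has variance at most $MT\,\E\tau=o\{(Mv_0L')^2\}$. By Chebyshev's inequality it is at most
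\begin{equation}\label{total}
(1+o(1))\,\Lambda_1\kappa v_0L'/\eps'
\end{equation}
with probability tending to one, uniformly on $\mathcal A$.

Under Assumption \ref{assB} we take $\eps'=\eps$ and $v_0=2\sigma^2$. Each $D_i$ requires two patients, so \eqref{total} corresponds to $(\Lambda_1/\Lambda+o(1))n$ patients.

Under Assumption \ref{assN} we first show that there is a constant $C$ such that, with $h=C\eps^{s/(2s+r)}$,
\begin{equation}\label{cap}
\int_\Xc\min\{\Delta^2(x),h^2\}\,dx\ge\eps\qquad\text{under }H_0 .
\end{equation}
This is trivial if $\|\Delta\|_\infty\le h$, which covers the case $s=0$ with $C=R$. Let $s>0$ and $\|\Delta\|_\infty>h$. Then $|\Delta|\ge\|\Delta\|_\infty/2$ within distance $c\|\Delta\|_\infty^{1/s}$ of a maximizer of $|\Delta|$, where $c>0$ depends only on $r,s,R$. For $s\le1$ this follows from the H\"older condition. For $s>1$ it follows from the interpolation inequality $\|\nabla\Delta\|_\infty\le C'\|\Delta\|_\infty^{1-1/s}\|\Delta\|_{C^s}^{1/s}$. The integral in \eqref{cap} is therefore at least $c'h^{2+r/s}$, which exceeds $\eps$ if $C$ is large.

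Now put $k_0=\lceil h^{-2}\rceil$ and $K=L^{1/4}$. One observation $D_i$ is obtained by averaging the differences in $k_0$ pairs, dividing by $Kh$ and truncating at $\pm1$. Its conditional mean is an odd increasing function of $\Delta(x)$. The derivative of this function is at most $1/(Kh)$ everywhere and at least $\rho/(Kh)$ on $[-h,h]$, where $\rho=\Pb(\sqrt2\sigma|Z|<K-1)\to1$. Truncation does not increase the variance. By \eqref{cap}, the conditions above hold with
\[
\eps'=\frac{\rho^2\eps}{K^2h^2},\qquad v_0=\frac{2\sigma^2}{k_0K^2h^2}\asymp L^{-1/2},\qquad L'\sim\gamma L .
\]
Each $D_i$ requires $2k_0$ patients, so \eqref{total} again corresponds to $(\Lambda_1/\Lambda+o(1))n$ patients.

In both cases the cap in Remark \ref{rem1} changes the power by $o(1)$. Since $\Pi$ is continuous, letting $\Lambda_1\uparrow\Lambda$ gives $\liminf\pi_n(\eps)\ge\Pi(\Lambda)$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm2}, optimality:}
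Consider any sequence of level-$\alpha$ procedures with $n$ as in \eqref{nseq}. We construct priors under which every such procedure is asymptotically no more informative than one Poisson observation.

\medskip\noindent
\textit{Step 1: the priors.} Fix $\iota\in(0,1/2)$ and put
\[
a=\eps^{1/2}L^{5/2},\qquad b=\frac{\eps^{s/(2s+r)}}{L},\qquad w=\log\frac ba\sim\frac{\gamma L}2,\qquad\eta=\frac{(1+2\iota)\eps}{8\sigma^2w}.
\]
It follows from \eqref{nseq} that
\begin{equation}\label{etan}
\eta n/\kappa\to\Lambda':=(1+2\iota)\Lambda .
\end{equation}
Divide $\Xc$ into $J=I^r$ congruent cubes, called cells, where $I=\lceil\eps^{-1/(2s+r)}\rceil$. If $s=0$, let $\chi\equiv1$. Otherwise let $\chi:\Xc\to[0,1]$ be a smooth function with compact support in the interior of $\Xc$ and $\int\chi^2\ge1-\iota$. Let $\chi_j$ be the rescaled copy of $\chi$ on cell $j$, and put $f=\sum_j\mu_j\chi_j$.

For $\theta\in[0,1]$ let the coefficients $\mu_j$ be independent. Each has the density $\theta\eta|\mu|^{-3}$ on $\{a\le|\mu|\le b\}$ and equals zero with the remaining probability $1-\theta\eta G_0$, where $G_0=a^{-2}-b^{-2}$. Note that $\eta G_0\to0$.

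Under Assumption \ref{assN} we take $m_1=\sigma f$ and $m_2=-\sigma f$. Then $\|\Delta\|_{C^s}=O(bI^s)=o(1)$. Under Assumption \ref{assB} we take responses in $\{\frac12-\sigma,\frac12+\sigma\}$ with $m_1=\frac12+\sigma\tanh f$ and $m_2=\frac12-\sigma\tanh f$. Then $\bar v\le2\sigma^2$.

We have $\E\mu_j^2=2\theta\eta w$, and $J^{-1}\sum_j\mu_j^2$ has variance $O(b^2\eps/J)=o(\eps^2)$. Since $b\to0$, we obtain in both cases
\[
d_2/\eps\longrightarrow\theta(1+2\iota)\textstyle\int\chi^2\qquad\text{in probability.}
\]
Hence, with probability tending to one, $H_0$ holds if $\theta=1$, and the distributions belong to $\mathcal A$ if $\theta=\theta_0:=\delta/(1+3\iota)$.

\medskip\noindent
\textit{Step 2: Brownian representation.} We centre the responses at $0$ or $\frac12$, divide them by $\sigma$ and change their sign in group 2. The resulting standardized response at dose $x$ is either $\mathcal N(f(x),1)$ or a sign with mean $\tanh f(x)$.

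Attach to cell $j$ a Brownian motion $W_j$ with drift $\mu_j$, independently for all cells. A patient in cell $j$ advances $W_j$ as follows. In the normal case $W_j$ runs for one unit of time. If $\xi$ is its increment, the response is $\chi_j(x)\xi+(1-\chi_j^2(x))^{1/2}Z$ with a fresh variable $Z$. In the bounded case $W_j$ runs until it has moved by $\pm1$. The response is this increment, which has mean $\tanh\mu_j$. In both cases the response has the required distribution.

Under the prior, a path which has reached $W_j(t)=y$ has the likelihood ratio $1+\theta\eta G(y,t)$ with respect to Wiener measure, where
\[
G(y,t)=2\int_a^b\big\{\cosh(\mu y)e^{-\mu^2t/2}-1\big\}\frac{d\mu}{\mu^3}.
\]
The process $G(W(t),t)$ is a martingale for a Brownian motion $W$ without drift, and
\begin{equation}\label{Glow}
G(y,t)\ge-\min\{G_0,wt\}.
\end{equation}

\medskip\noindent
\textit{Step 3: a supermartingale which controls $G$.} The function constructed next is the source of the constant $\kappa$. It is associated with the boundary $|y|=\sqrt t$ [see \cite{breiman1967} for exit problems with such boundaries]. Let $F(z)=0$ for $z\le1$ and
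\[
F(z)=\frac{(z-1)^2}{\kappa}+\frac12\int_1^z\frac{(z-u)^2}{\varphi(u)}\,du\qquad(z>1).
\]
Put $V(y,t)=tF(|y|/\sqrt t)$ and $V(0,0)=0$. With $z=|y|/\sqrt t\ne1$ we claim that
\begin{equation}\label{heat}
\partial_tV+\tfrac12\partial_y^2V=F(z)-\tfrac z2F'(z)+\tfrac12F''(z)=\kappa^{-1}1\{z>1\}.
\end{equation}
Indeed, at $z=1+$ the middle expression equals $1/\kappa$, and its derivative equals $-1/\kappa+1/(2\varphi(1))=0$. Its second derivative on $(1,\infty)$ is $\frac12(F''''-zF''')$, which vanishes because $F'''=1/\varphi$.

The function $F$ is continuously differentiable with a locally Lipschitz derivative, so It\^o's formula applies for $t>0$. Moreover $F(z)\le Ce^{z^2}$, and the law of the iterated logarithm gives $V(W(t),t)\to0$ as $t\downarrow0$. Define
\[
t_0=\frac1{\eps L^4},\qquad V_0=\frac1{\eps L},
\]
and say that a path is \emph{closed} as soon as $V=V_0$ or $t=t_0$. By \eqref{heat} and bounded convergence at $t=0$, the process $V(W(t),t)-t/\kappa$, stopped at closing, is a bounded supermartingale if $W$ has no drift.

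To compare $G$ with $V$, put
\[
w(t)=\int_a^b\cosh(\mu\sqrt t)\,e^{-\mu^2t/2}\,\frac{d\mu}\mu\le w .
\]
Since $\cosh u\le e^{u^2/2}$, we have $G\le0$ for $|y|\le\sqrt t$. At $y=\sqrt t$ we have $\partial_y^2G=2w(t)$, and $\sinh u\le u\cosh u$ gives $\partial_yG\le2\sqrt t\,w(t)$. For $y>\sqrt t$,
\[
\partial_y^3G\le\int_{\mathbb R}e^{\mu y-\mu^2t/2}\,d\mu=\frac1{\sqrt t\,\varphi(y/\sqrt t)}=\partial_y^3V .
\]
Taylor's formula at $\sqrt t$ and symmetry now show that $G\le V+w(t)y^2$ for all $y$. Since $F(z)\ge cz^4$ for $z\ge2$, we have $y^2\le4t+C\sqrt{tV}$ with an absolute constant $C$. Therefore
\begin{equation}\label{GV}
G\le V+w(t)\big(4t+C\sqrt{tV}\big).
\end{equation}

For small $\eps$ we have $w\le L$, $t_0=V_0/L^3$ and $G_0\le t_0/L$. Hence \eqref{Glow} and \eqref{GV} give $|G|\le(1+o(1))V_0$ up to the closing time. Furthermore $w(t_0)\to0$, because $a\sqrt{t_0}=\sqrt L\to\infty$. Treating the cases $V=V_0$ and $t=t_0$ separately, we obtain
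\begin{equation}\label{close}
0\le G_0+G\le(1+o(1))V+o(1)\,t\qquad\text{at the closing time,}
\end{equation}
where the $o(1)$-terms are deterministic.

\medskip\noindent
\textit{Step 4: bounds which hold for every design.} We enlarge the data. Each path is observed as far as it has been advanced, and $\mu_j$ is disclosed as soon as $W_j$ is closed. Let $\Pb_\theta$ be the distribution of the enlarged data, including all auxiliary random numbers, under the prior with parameter $\theta$. Let $t_j$ be the minimum of the closing time of $W_j$ and the time for which it has been run. Write $G_j$ and $V_j$ for the values of $G$ and $V$ at $(W_j(t_j),t_j)$. We show that, at the end of the trial and under every $\Pb_\theta$,
\begin{equation}\label{key}
\begin{gathered}
\sum_jt_j\le n(1+o_\Pb(1)),\qquad\sum_jV_j\le\frac n\kappa(1+o_\Pb(1)),\\
\eta\sum_jG_j=o_\Pb(1),\qquad\eta^2\sum_jG_j^2=o_\Pb(1).
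\end{gathered}
\end{equation}

For this purpose let $\Qb_\theta$ be the distribution under which each path has no drift until it is closed. At that time $\mu_j$ is drawn from its posterior distribution under $\Pb_\theta$, and the path continues with drift $\mu_j$. Since the design depends only on the past,
\[
d\Pb_\theta/d\Qb_\theta=\prod_j(1+\theta\eta G_j).
\]
If \eqref{key} holds under $\Qb_\theta$, this density converges to one in probability. By Scheff\'e's lemma the total variation distance between $\Pb_\theta$ and $\Qb_\theta$ then tends to zero. It is therefore enough to prove \eqref{key} under $\Qb_\theta$.

The contribution of one patient to $\sum_jt_j$ is at most one in the normal case. In the bounded case it is at most the exit time of a driftless Brownian motion from $[-1,1]$. Given the past, it has mean at most one and a bounded second moment. This gives $\E\sum_jt_j\le n$ and the first statement in \eqref{key}.

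We now regard $G_j$ and $V_j-t_j/\kappa$ as processes indexed by the number of patients. By optional stopping they are bounded martingales and supermartingales, respectively, starting at zero. Each patient advances only one path, so the products $G_iG_j$ with $i\ne j$ are martingales as well. From $\E G_j=0$ and \eqref{Glow} we get $\E|G_j|\le2w\,\E t_j$. Since $|G_j|\le2V_0$,
\[
\E\Big(\eta\sum_jG_j\Big)^2=\eta^2\,\E\sum_jG_j^2\le4\eta^2V_0wn=O(1/L).
\]
This proves the last two statements in \eqref{key}.

Finally, put $X_j=(V_j-t_j/\kappa)/(V_0\sqrt L)$, so that $|X_j|\le L^{-1/2}$. Again because only one path moves at a time, $\prod_j(1+X_j)$ is a positive supermartingale starting at one. With probability at least $1-1/L$ its final value is at most $L$. On this event the inequality $\log(1+X_j)\ge X_j-L^{-1/2}|X_j|$ gives
\[
(1-L^{-1/2})\sum_jV_j\le(1+L^{-1/2})\,\kappa^{-1}\sum_jt_j+V_0\sqrt L\log L .
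\]
The last term is $o(n)$, and the proof of \eqref{key} is complete.

\medskip\noindent
\textit{Step 5: the Poisson limit.} Let $N_1$ and $N_0$ be the numbers of closed paths with $\mu_j\ne0$ and with $\mu_j=0$, respectively. By \eqref{etan} and \eqref{key},
\begin{equation}\label{few}
\eta G_0(N_0+N_1)\le\eta G_0\Big(\sum_jV_j/V_0+\sum_jt_j/t_0\Big)=O_\Pb(1/L).
\end{equation}
By \eqref{etan}, \eqref{close} and \eqref{key}, the non-negative variable $\eta\sum_{j\text{ closed}}(G_0+G_j)$ is at most $\Lambda'+o_\Pb(1)$. Let $A$ be its minimum with $\Lambda'$. Then \eqref{key} and \eqref{few} give
\[
\eta\sum_{j\text{ not closed}}G_j=-A+o_\Pb(1).
\]

Once $\mu_j$ is known, the path $W_j$ carries no further information about $\theta$. Hence, with $0^0=1$,
\[
\frac{d\Pb_\theta}{d\Pb_1}=\theta^{N_1}\Big(\frac{1-\theta\eta G_0}{1-\eta G_0}\Big)^{N_0}\prod_{j\text{ not closed}}\frac{1+\theta\eta G_j}{1+\eta G_j}
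=\theta^{N_1}\exp\{(1-\theta)A+o_\Pb(1)\}.
\]
The remainder tends to zero in probability under both $\Pb_\theta$ and $\Pb_1$, and the leading term is bounded by $e^{\Lambda'}$. Thus every statistic $\Psi$ with values in $[0,1]$ satisfies
\[
\E_\theta\Psi=\E_1\big[\Psi\,\theta^{N_1}e^{(1-\theta)A}\big]+o(1).
\]
Let $N'$ be the sum of $N_1$ and a variable which, given the data, is Poisson distributed with mean $\Lambda'-A$. The last display can then be written as
\begin{equation}\label{transfer}
\E_\theta\Psi=\E_1\big[\Psi\,\theta^{N'}e^{(1-\theta)\Lambda'}\big]+o(1).
\end{equation}

The choice $\Psi=1$ gives $\E_1\theta^{N'}\to e^{-(1-\theta)\Lambda'}$ for every $\theta\in[0,1]$. Consequently, under $\Pb_1$ the variable $N'$ converges in distribution to a Poisson variable with mean $\Lambda'$.

Now let $\Psi$ be the indicator of the event that $H_0$ is rejected. By Step 1 we have $\E_1\Psi\le\alpha+o(1)$, and the minimal power on $\mathcal A$ is at most $\E_{\theta_0}\Psi+o(1)$. For every $c\ge0$, \eqref{transfer} gives
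\begin{align*}
\E_{\theta_0}\Psi&\le c\alpha+\E_1\big(\theta_0^{N'}e^{(1-\theta_0)\Lambda'}-c\big)_++o(1)\\
&=c\alpha+\sum_{k\ge0}\big(\po_{\theta_0\Lambda'}(k)-c\,\po_{\Lambda'}(k)\big)_++o(1).
\end{align*}
We choose $c$ as the minimizer in \eqref{Pi} and let $\iota\downarrow0$. This yields $\limsup\pi_n(\eps)\le\Pi(\Lambda)$.

\medskip\noindent
\textit{Step 6: the sample size.} The function $\pi_n(\eps)$ is non-decreasing in $n$, and $\Pi$ is continuous with limits $\alpha$ at $0$ and $1$ at $\infty$. Formula \eqref{nstar} therefore follows if $\Pi$ is strictly increasing wherever $\Pi<1$. For $\delta=0$ we have $\Pi(\Lambda)=\min\{1,\alpha e^\Lambda\}$, which also gives the stated value of $\Lambda^*$. For $\delta>0$ let $k$ be the count at which the Poisson test randomizes, and put $u=\alpha-\sum_{i<k}\po_\Lambda(i)$. Except at isolated values of $\Lambda$, the count $k$ is locally constant and $u>0$. We have
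\[
\Pi(\Lambda)=\sum_{i<k}\po_{\delta\Lambda}(i)+\delta^ke^{(1-\delta)\Lambda}u,\qquad
\Pi'(\Lambda)=(1-\delta)\delta^ke^{(1-\delta)\Lambda}u>0 .
\]
This completes the proof of Theorem \ref{thm2}. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm3}:}
We may assume that $n\le L^2/\eps$. We use responses in $\{\frac12-\sigma,\frac12+\sigma\}$, standardized to signs as in Step 2 above. The alternative is the distribution under which all signs have mean zero.

Divide $\Xc$ into $\lceil\eps^{-2}\rceil$ cells of equal measure, and let $n_j$ be the number of patients in cell $j$. Fix $\mu>0$ with $\mu^2\in[\eps^{1/2},1]$. Independently for each cell, let the signs have mean $\mu$ with probability $p=\eps/(2\sigma^2\mu^2)$ and mean zero otherwise. Then $d_2/\eps\to2$ in probability, uniformly in $\mu$.

Given the design, the cells are independent. If $n_j\mu^2\le L/4$, the $\chi^2$-divergence of the mixture in cell $j$ from the alternative is
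\[
p^2\{(1+\mu^2)^{n_j}-1\}\le p^2n_j\mu^2\eps^{-1/4}.
\]
The sum of these bounds is at most $n\eps^{5/4}/(4\sigma^4)=o(1)$. Each of the remaining cells contributes at most $p$ to the total variation distance. Therefore, uniformly in $\mu$,
\[
1-\alpha-\beta\le p\,\E\,\#\{j:n_j>L/(4\mu^2)\}+o(1).
\]
For small $\eps$ and all $u\in[L/4,\eps^{-1/2}L/4]$ this gives
\[
\E\,\#\{j:n_j>u\}\ge\frac{(1-\alpha-\beta)\sigma^2L}{4\eps u}.
\]
The assertion follows from $n=\int_0^\infty\E\,\#\{j:n_j>u\}\,du$. \hfill$\Box$

\paragraph{Proof of Theorem \ref{thm4}:}
The proof of \eqref{pk} applies to the functions \eqref{gq}. By the inequalities of Jensen, Minkowski and Hoeffding,
\[
d_q\le p_k=\E|\bar D_k|^q\le\big(d_q^{1/q}+C_qk^{-1/2}\big)^q .
\]
The left inequality gives the level. Take $T=\lceil C\eps^{-2/q}\rceil$, with $C$ so large that $p_T\le(1+\delta)\eps/2$ on $\mathcal A$. Take $M=\lceil C'/\eps\rceil$, with $C'$ so large that the binomial test has power at least $1-\beta/2$ for small $\eps$. On $\mathcal A$ the expected number of patients is
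\[
O\Big(\eps^{-1}\Big\{1+T\eps+\sum_{k=1}^Tk^{-q/2}\Big\}\Big).
\]
This is $O(\eps^{-2/q})$ for $q<2$ and $O(\eps^{-1})$ for $q>2$. By Markov's inequality, a cap at $2/\beta$ times this bound reduces the power by at most $\beta/2$.

For the lower bounds, first compare standardized signs of mean zero with signs of constant mean $\mu=\eps^{1/q}/(2\sigma)$, for which $d_q=\eps$. For every design the Kullback--Leibler divergence is at most $n\mu^2$. Pinsker's inequality gives $n\ge8\sigma^2(1-\alpha-\beta)^2\eps^{-2/q}$.

Next fix any alternative and divide $\Xc$ into $J$ cells of equal measure. Under this alternative some cell is visited with probability at most $n/J$. On that cell we change the responses to $1$ in the first group and $0$ in the second. The rejection probability changes by at most $n/J$, and the new curves satisfy $d_q\ge1/J$ and $\sup_x|\Delta(x)|=1$. The choice $J=\lfloor1/\eps\rfloor$ gives $n\ge(1-\alpha-\beta)\lfloor1/\eps\rfloor$, which completes the proof of (1). Letting $J\to\infty$ proves (2). \hfill$\Box$

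\end{document}
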